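# The Price of Exactness in Machine Unlearning for Gibbs Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, the worst-case memory needed to unlearn one of $K$ datasets from a Gibbs algorithm with bounded loss is characterized. The variational method of Bermudez, Perlaza, and Esnaola achieves exact unlearning by keeping the entire Gibbs probability measure. It is shown that a few sampled models and a few correction bits suffice, and that no encoding does better by more than an absolute constant over a wide range of parameters. If a model takes $d$ nats to store, exact unlearning costs as much as approximate unlearning with total variation error $\sqrt{d/K}$. In particular, with regularization factor $1/K$, exact unlearning requires the memory of $\Theta(\log(K/d))$ models, even if each dataset is a single data point, whereas any fixed error requires $O(1)$ models. For polynomially larger regularization factors, the optimal number of models is determined exactly and follows an integer staircase. Finally, a similar factor is shown to be the optimal loss in pure differential privacy of the stored state, even with unlimited memory.

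## I. Introduction

The right to erasure [1] may oblige the owner of a learning system to remove the effect of some training data long after training has ended. Such a removal is called *exact unlearning* when the resulting model has the distribution that retraining on the remaining data would produce [2], [3]. For Gibbs algorithms, Bermudez, Perlaza, and Esnaola [4], [5] showed that exact unlearning needs only the dataset to be removed and the original Gibbs measure. The corresponding identity for Bayesian posteriors appears in [6]. However, the Gibbs measure determines the empirical risk of every model up to an additive constant. This raises the question of how much of that measure must be kept.

Memory lower bounds for unlearning are known for empirical risk minimization and realizability testing [7], [8]. For general learners, Radić, Singhal, and Sanyal [9] bound the mutual information between the data and the stored state. These arguments exploit deletions that change the output substantially, whereas one deletion changes a Gibbs measure by a bounded factor. Moreover, as shown in Section IV, exact unlearning is possible here with mutual information bounded uniformly in $K$. The error of rejection sampling with a limited budget is characterized in [10], [11], but only among procedures that select one of several independent samples. An encoder that sees all the training data can do more, and can in fact reach zero error.

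The main contribution of this work is a pair of matching bounds on the memory, valid for arbitrary encoders and for both exact and approximate unlearning. The upper bound cancels the bias of truncated rejection sampling for all requests at once. It uses the majority random access code of [12] and unbiased rounding, as in [13]. The lower bound shows that a short state that serves the $K$ training datasets must also serve an unseen dataset, by the mutual information technique of [14], [15]. Serving an unseen dataset requires reproducing high-order Fourier coefficients of the reciprocal of the partition function, and each coefficient identifies several models. Fourier methods in communication complexity [16] and logarithmic penalties for small error [17] are established ideas. To the best of the author's knowledge, the resulting bounds on unlearning are new.

Section II fixes the notation. Section III introduces Gibbs algorithms and unlearning schemes. Section IV states and proves the results, and Section V discusses their limitations.

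## II. Supervised Machine Learning

A *learning problem* consists of a Borel set $\mathcal M$ of models in a Euclidean space, a set $\mathcal Z=\mathcal X\times\mathcal Y$ of labeled patterns, a measurable loss $\ell:\mathcal Z\times\mathcal M\to[0,1]$, and a reference probability measure $Q$ on $\mathcal M$.

The training data $\boldsymbol z_0=(\boldsymbol z_1,\dots,\boldsymbol z_K)$ consist of $K\ge2$ datasets with $n$ data points each. All results hold for every $n\ge1$. The empirical risk of a model $\theta$ on the $k$-th dataset is

$$\mathsf L(\boldsymbol z_k,\theta)\triangleq\frac1n\sum_{i=1}^n\ell(x_{k,i},y_{k,i},\theta).$$

Logarithms are natural, and memory is measured in nats.

## III. Gibbs Algorithms

Given a regularization factor $\lambda_0>0$, let

$$\epsilon\triangleq\frac1{K\lambda_0}\qquad\text{and}\qquad\rho\triangleq1-e^{-\epsilon}.$$

The Gibbs algorithm trained on $\boldsymbol z_0$ is the probability measure $P$ with

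$$\frac{\mathrm dP}{\mathrm dQ}(\theta)\propto\exp\Big(-\epsilon\sum_{k=1}^K\mathsf L(\boldsymbol z_k,\theta)\Big).$$

Let $P_k$ be the Gibbs algorithm trained on all datasets except $\boldsymbol z_k$, with regularization factor $K\lambda_0/(K-1)$. In this notation, the unlearning identity of [4, Theorem 1] reads

$$\frac{\mathrm dP_k}{\mathrm dP}=\frac{w_k}{Z_k},\qquad w_k\triangleq e^{\epsilon(\mathsf L(\boldsymbol z_k,\cdot)-1)}\in[e^{-\epsilon},1],\qquad Z_k\triangleq\int w_k\,\mathrm dP.\tag{1}$$

The following definition replaces $P$ by an arbitrary stored state.

**Definition 1 (Unlearning scheme).** A *$\delta$-scheme* consists of:

- a shared random variable $U$, independent of the data;
- a randomized encoder that maps $(U,\boldsymbol z_0)$ to a state $S$; and
- a randomized decoder that maps $(U,S,k,\boldsymbol z_k)$ to a model.

For all $\boldsymbol z_0$ and $k$, the law of the decoded model must be within total variation distance $\delta$ of $P_k$. The scheme is *exact* if $\delta=0$. It has *memory* $B$ if $S$ takes values in a fixed set of at most $e^B$ elements. It is *$\xi$-private* if replacing one dataset changes the probability of any event concerning $(U,S)$ by a factor of at most $e^\xi$.

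The state includes everything that is kept about the data, including any trained model. Given $N\le\infty$, let $B^\star(\delta)$ and $\xi^\star(\delta)$ be the infimal memory and privacy level of a $\delta$-scheme, in the worst case over learning problems with at most $N$ models. Memory is unrestricted in the definition of $\xi^\star$.

The natural unit of memory is

$$d\triangleq\min\{\log N,\ 1/\lambda_0\}.$$

This is justified by the following fixed-length variant of channel simulation by rejection sampling [18].

**Lemma 1.** *With shared randomness, a model with law exactly $P$ can be stored in at most $d+\log(2d+4)$ nats.*

*Proof:* If $d=\log N$, the model is stored directly. Otherwise, $e^{-d}\le\mathrm dP/\mathrm dQ\le e^d$. Let $t=\lceil2e^d(d+1)\rceil$ and $f=(1-e^{-d}/2)^t\le e^{-d-1}$. Then $P'=(P-fQ)/(1-f)$ is a probability measure with $\mathrm dP'/\mathrm dQ\le2e^d$.

Let $U$ contain $t+1$ independent draws from $Q$. The encoder accepts each of the first $t$ draws with probability $(\mathrm dP'/\mathrm dQ)/(2e^d)$. It stores the first accepted index, or $t+1$ if there is none. The indexed model has law $(1-f)P'+fQ=P$, and $t+1\le e^d(2d+4)$. ∎

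## IV. Main Results

The results are expressed through the function

$$m(\eta)\triangleq1+\frac{\log(1/\eta)}{\log(1/\rho)},\qquad\eta\in(0,1).$$

**Theorem 1.** *There is an absolute constant $C$ with the following property. Assume that*

$$\delta\le1/C\qquad\text{and}\qquad C\log K\le d\le e^{-2\epsilon}K/C,\tag{2}$$

*and let $\eta=\max\{\delta,\sqrt{d/K}\}$. Then*

$$\frac1C\,m(\eta)\,d\ \le\ B^\star(\delta)\ \le\ C\,m(\eta)\,d.$$

The proof is given in Section IV-C.

The memory thus grows logarithmically in $1/\delta$ until $\delta=\sqrt{d/K}$, and exactness then costs only a further constant factor. For $\epsilon\ge1$, the theorem gives

$$B^\star(0)=\Theta\big(e^\epsilon\,d\log(K/d)\big).$$

The case $n=1$, $\epsilon=1$ is the deletion of one data point from a posterior proportional to $Q\exp(-\sum_i\ell(x_i,y_i,\cdot))$.

When $\epsilon$ is polynomially small, the leading constant can be identified.

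**Theorem 2.** *Let $K\to\infty$ with $\epsilon=K^{-\alpha+o(1)}$, $\log N=K^{\beta+o(1)}$, and $\log N/\log K\to\infty$, where $0<\alpha<1$ and $0\le\beta<1-\alpha$. If $s\triangleq(1-\beta)/(2\alpha)\notin\{2,3,\dots\}$, then*

$$\frac{B^\star(0)}{\log N}\longrightarrow\max\{2,\lceil s\rceil\}.$$

The proof is given in Section IV-D.

For instance, let $\beta=0$ and $\lambda_0=K^{-\gamma}$. The memory of two models is necessary and sufficient for $0<\gamma<3/4$. This becomes three models for $3/4<\gamma<5/6$, four for $5/6<\gamma<7/8$, and so on.

A single draw from $P$ is $2\epsilon$-private [19]. The next theorem determines how much of this privacy is lost by preparing for a deletion.

**Theorem 3.** *There is an absolute constant $C$ with the following property. Assume that $\epsilon\le1$, $\delta\le1/C$, and $d\ge C\log K$, and let $\eta=\max\{\delta,K^{-1/2}\}$. Then*

$$\frac1C\,m(\eta)\,\epsilon\ \le\ \xi^\star(\delta)\ \le\ C\,m(\eta)\,\epsilon.$$

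The proof is given in Section IV-E.

Hence, for fixed $\epsilon\le 1$, no privacy level independent of $K$ is compatible with the exact unlearning of even one data point.

These are worst-case phenomena. Rejection sampling from $P$ accepts a draw $\Theta_i$ when a uniform variable $W_i$ is at most $w_k(\Theta_i)$. By (1), every request has been served once some $W_i\le e^{-\epsilon}$. If the $W_i$ are shared, storing the draws up to that index gives an exact scheme with $e^\epsilon$ models *on average*. Its state has mutual information at most $e^\epsilon\log N$ with the data. Therefore, no lower bound on that mutual information can yield the factor $\log(K/d)$.

The proofs rely on the construction in Section IV-A and the converse in Section IV-B.

### A. Exact Unlearning from Finitely Many Models

**Theorem 4.** *For every learning problem and every integer $t\ge1$, there is a $\rho^t$-scheme that stores $t$ independent draws from $P$. If $t\ge2$ and*

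$$G\triangleq\lceil6Ke^{4\epsilon}\rho^{2t}\rceil\le K,$$

*then there is an exact scheme that stores these draws and $G$ further bits.*

For example, with $K=10^6$, two models and one bit suffice when $\lambda_0=10^{-3}$. Twenty-two models and one bit suffice when $\lambda_0=10^{-6}$.

*Proof:* Let $\Theta_1,\dots,\Theta_t$ be the stored draws. The decoder generates independent uniform variables $W_1,\dots,W_{t-1}$ on $[0,1]$. It returns the first $\Theta_i$ with $i<t$ and $W_i\le w_k(\Theta_i)$, or $\Theta_t$ if there is none. With $q_k=1-Z_k\le\rho$, the output has law

$$P_k-q_k^{t-1}(P_k-P).\tag{3}$$

Since $P_k\ge e^{-\epsilon}P$, the total variation distance between $P_k$ and $P$ is at most $\rho$. This proves the first claim.

To remove the error in (3), define

$$b_k\triangleq\frac{e^\epsilon q_k^{t-1}}{Z_k}\big(w_k(\Theta_1)-w_k(\Theta_2)\big),\qquad|b_k|\le e^{2\epsilon}\rho^t.$$

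Suppose that the decoder has a random sign $\zeta_k$, independent of the $W_i$, whose conditional mean given the stored models is $b_k$. On the event $\{W_1\le e^{-\epsilon}\}$, the decoder above returns $\Theta_1$, whose conditional law is $P$. On this event only, let it instead return $\Theta_1$ if $\zeta_k=1$ and $\Theta_2$ otherwise. For a bounded measurable function $f$, the conditional mean of $f$ at the output becomes

$$\mathbb E\Big[\frac{f(\Theta_1)+f(\Theta_2)}2+b_k\frac{f(\Theta_1)-f(\Theta_2)}2\Big]=\int f\,\mathrm dP+e^\epsilon q_k^{t-1}\frac{\operatorname{Cov}_P(w_k,f)}{Z_k}.$$

By (1), $\operatorname{Cov}_P(w_k,f)/Z_k=\int f\,\mathrm d(P_k-P)$. The event has probability $e^{-\epsilon}$, so the modification adds $q_k^{t-1}(P_k-P)$ to (3). The output law is then exactly $P_k$.

It remains to supply the $K$ signs with $G$ bits. Split the indices into $G$ groups of size at most $2K/G$, and let $U$ contain independent uniform signs $\sigma_1,\dots,\sigma_K$. For a group of size $g$, let $\Sigma$ be the sum of its signs and let $\gamma_g=\mathbb E|\Sigma|/g$. Since $\mathbb E\Sigma^2=g$ and $\mathbb E\Sigma^4\le3g^2$, Hölder's inequality gives

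$$\gamma_g\ge(3g)^{-1/2}\ge\sqrt{G/(6K)}\ge e^{2\epsilon}\rho^t.$$

The encoder can therefore draw signs $v_k$ with means $b_k/\gamma_g$, independently of $\sigma$. For each group, it stores $\omega=\operatorname{sign}(\sum_k\sigma_kv_k)$, where the sum runs over the group and $\operatorname{sign}(0)=1$.

Given $v$ and the models, the products $\sigma_kv_k$ are independent uniform signs. By symmetry among them, $\omega\sigma_kv_k$ has conditional mean $\gamma_g$. Thus $\zeta_k=\omega\sigma_k$ has mean $b_k$ given the models. ∎

### B. A Converse for Arbitrary Encoders

Fix integers $M\ge2$ and $r\ge0$, with $r\ge1$ if $\epsilon>1$. Define

$$(J,p)\triangleq\begin{cases}(\max\{r,1\},\ 1/2),&\epsilon\le1,\\(\lceil e^\epsilon\rceil r,\ e^{-\epsilon}),&\epsilon>1,\end{cases}\qquad\qquad\Gamma\triangleq\frac15\Big(\frac\rho{40}\Big)^r.$$

**Theorem 5.** *Assume that $K\ge6$ and $\log(MK)\le1/(3\lambda_0)$. There is a learning problem with zero-one loss and $(J+1)M$ models for which every $\delta$-scheme with memory $B$ satisfies the following, where $\Delta\triangleq\delta+4\sqrt{B/K}+1/K$.*

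*(a) If $\epsilon\le1$ and $\Delta\le\Gamma/2$, then $B\ge(r+1)\log M-2\log(2/\Gamma)$.*

*(b) If $\epsilon>1$, $M\ge J$, and $\sqrt\Delta\le\Gamma/2$, then $B\ge10^{-6}J\log(M/J)-14r$.*

*Proof:* The proof has five steps.

**Step 1: The learning problem.** Let $\mathcal M=\{0,\dots,J\}\times\{1,\dots,M\}$, with $Q(0,u)=1/(2M)$ and $Q(j,u)=1/(2JM)$ for $j\ge1$. Patterns are vectors $x\in\{0,1\}^{\mathcal M}$, labels are binary, and $\ell(x,y,\theta)=\mathbb 1\{x_\theta\ne y\}$. That is, each model predicts the label by one feature.

Let $A=(A_0,\dots,A_J)$ be uniform on $\{1,\dots,M\}^{J+1}$. The models $(j,A_j)$ are called *planted*. Let $R=\lfloor K/4\rfloor\ge K/8$, and let $X^1,\dots,X^R$ be independent patterns, independent of $A$. Their coordinates $(0,u)$ are zero, and their other coordinates are independent Bernoulli$(p)$ variables.

Each dataset consists of $n$ copies of one data point:

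- For $k\le R$, dataset $k$ uses $(X^k,0)$ and dataset $R+k$ uses $(X^k,1)$. Their empirical risks sum to one for every model.
- The other $h=K-2R$ datasets use the indicator vector of the planted models, with label $1$. Their empirical risk is zero on planted models and one elsewhere.

Since $h-1\ge K/3$, the hypothesis implies

$$Me^{-\epsilon(h-1)}\le1/K.\tag{4}$$

For $k\le R$, the probability $P_k(\theta)$ is proportional to the weight

$$2M\,Q(\theta)\exp\big(\epsilon X^k_\theta-\epsilon h\,\mathbb 1\{\theta\text{ is not planted}\}\big).$$

Let $\nu=(e^\epsilon-1)/J$. The model $(0,A_0)$ has weight $1$, and the other planted models have total weight $1+\nu\sum_{j\ge1}X^k_{j,A_j}$. By (4), all remaining models have total weight at most $2/K$. Hence

$$\big|P_k(0,A_0)-F(A,X^k)\big|\le\frac1K,\qquad F(a,x)\triangleq\frac1{2+\nu\sum_{j=1}^Jx_{j,a_j}}.\tag{5}$$

**Step 2: The state serves an unseen dataset.** Let $V=(U,S)$. The patterns are independent of one another and of $(A,U)$, so

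$$\sum_{k=1}^RI(X^k;A,V)\le I(X^1,\dots,X^R;S\mid A,U)\le B.$$

Fix $k\le R$ with $I(X^k;A,V)\le B/R$, and let $X$ be a copy of $X^k$ independent of everything else. By Pinsker's inequality, the laws of $(A,V,X^k)$ and $(A,V,X)$ are within total variation distance $2\sqrt{B/K}$.

Let $g_u(V,x)$ be the probability that the decoder returns $(0,u)$ when given $V$, the index $k$, and $n$ copies of $(x,0)$. Let $H(a,x)=\mathbb E[g_{a_0}(V,x)\mid A=a]$, and let $\psi=\operatorname{sign}(H-F)$. Then

$$\begin{aligned}\mathbb E|H(A,X)-F(A,X)|&=\mathbb E\big[\psi(A,X)\big(g_{A_0}(V,X)-F(A,X)\big)\big]\\&\le\mathbb E\big[\psi(A,X^k)\big(g_{A_0}(V,X^k)-F(A,X^k)\big)\big]+4\sqrt{B/K}\\&\le\Delta.\end{aligned}\tag{6}$$

The first inequality holds because the integrand lies in $[-1,1]$. The second follows by conditioning on the training data and using Definition 1 and (5).

**Step 3: The target has large Fourier coefficients of order $r$.** For $j\ge1$, let $\chi_{j,u}(x)=(p-x_{j,u})/\sqrt{p(1-p)}$, and define

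$$\phi(a,x)\triangleq\binom Jr^{-1/2}\sum_{T\subseteq\{1,\dots,J\},\,|T|=r}\ \prod_{j\in T}\chi_{j,a_j}(x).$$

Let $O(a,a')$ be the number of indices $j\ge1$ with $a_j=a'_j$. The variables $\chi_{j,u}(X)$ are independent, with mean zero and variance one. Therefore,

$$\mathbb E[\phi(a,X)\phi(a',X)]=\binom{O(a,a')}r\Big/\binom Jr.\tag{7}$$

In particular, $\mathbb E[\phi(a,X)^2]=1$. When $\epsilon\le1$, the sum has a single term and $|\phi|=1$.

It is now shown that, for every $a$,

$$\mathbb E[F(a,X)\phi(a,X)]\ge\Gamma.\tag{8}$$

For a function $f$ of one coordinate, $\mathbb E[f(X_{j,u})\chi_{j,u}(X)]=\sqrt{p(1-p)}\,(f(0)-f(1))$. Applying this identity to $r$ coordinates produces an $r$-th difference of $y\mapsto1/(2+\nu y)$. With $Y\sim\operatorname{Binomial}(J-r,p)$, this yields

$$\begin{aligned}\mathbb E[F\phi]&=\binom Jr^{1/2}(p(1-p))^{r/2}\ \mathbb E\frac{r!\,\nu^r}{\prod_{i=0}^r(2+\nu(Y+i))}\\&\ge\binom Jr^{1/2}(p(1-p))^{r/2}\frac{r!\,\nu^r}{(2+\nu(Jp+r))^{r+1}},\end{aligned}$$

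where the inequality follows from $i\le r$, Jensen's inequality, and $\mathbb EY\le Jp$. Recall that $r!\ge(r/e)^r$.

If $\epsilon\le1$, then $2+\nu(Jp+r)\le5$, and $r\nu=e^\epsilon-1\ge\rho$ whenever $r\ge1$. The bound is thus at least $\frac15(\rho/(10e))^r\ge\Gamma$.

If $\epsilon>1$, then $2+\nu(Jp+r)\le4$ and $r\nu\ge(e-1)/(e+1)>0.46$. Moreover, $\binom Jr\ge(J/r)^r$ gives $\binom Jr(p(1-p))^r\ge2^{-r}$. The bound is thus at least $\frac14(0.46/(4\sqrt2\,e))^r\ge\Gamma$. This proves (8).

**Step 4: Reproducing these coefficients reveals planted models.** By (6), the quantity $|\mathbb E[(H-F)\phi]|$ is at most $\Delta$ in case (a). In case (b), it is at most $\sqrt\Delta$, by the Cauchy–Schwarz inequality and $|H-F|\le1$. In both cases, (8) gives

$$\frac\Gamma2\le\mathbb E[g_{A_0}(V,X)\phi(A,X)]=\mathbb E\sum_{u=1}^Mg_u(V,X)\,\Phi_u(V,X),$$

where $\Phi_u(V,x)=\mathbb E[\mathbb 1\{A_0=u\}\phi(A,x)\mid V]$.

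Let $A'$ be a conditionally independent copy of $A$ given $V$. Since $\sum_ug_u^2\le1$, the Cauchy–Schwarz inequality and (7) give

$$\frac{\Gamma^2}4\le\mathbb E\sum_u\Phi_u(V,X)^2=\mathbb E\bigg[\mathbb 1\{A_0=A'_0\}\binom{O(A,A')}r\Big/\binom Jr\bigg].\tag{9}$$

**Step 5: A short state reveals few planted models.** Let $\mathcal I\subseteq\{0,\dots,J\}$, and let $\hat A$ be any randomized guess of $A_{\mathcal I}$ generated from $V$. Given $U$, each event $\{S=s,A_{\mathcal I}=a\}$ has probability at most $M^{-|\mathcal I|}$. Therefore,

$$\Pr(\hat A=A_{\mathcal I})\le M^{-|\mathcal I|}\ \mathbb E\sum_s\sum_a\Pr(\hat A=a\mid U,S=s)\le e^BM^{-|\mathcal I|}.\tag{10}$$

This applies in particular to $\hat A=A'_{\mathcal I}$.

In case (a), the right-hand side of (9) equals $\Pr(A_{\mathcal I}=A'_{\mathcal I})$ for $\mathcal I=\{0,\dots,r\}$. Thus $\Gamma^2/4\le e^BM^{-r-1}$, as claimed.

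In case (b), let $\tau=\lceil10^{-6}J\rceil$. A union bound and (10) give $\Pr(O\ge\tau)\le e^B(J/M)^\tau$. On the event $\{O<\tau\}$, the ratio of binomial coefficients in (9) is at most $(O/J)^r\le10^{-6r}$. Finally, $\rho/40\ge1/64$ implies $\Gamma^2/4\ge2\cdot10^{-6r}$. Hence (9) yields

$$10^{-6r}\le e^B(J/M)^\tau,$$

and taking logarithms completes the proof. ∎

### C. Proof of Theorem 1

Under (2), choosing $C$ large makes $K$ and $d$ large and $\eta$ small. By Lemma 1, each stored model costs at most $2d$ nats.

*Upper bound.* If $\eta=\delta$, the first part of Theorem 4 applies with $t=\lceil m(\eta)-1\rceil\le m(\eta)$. Otherwise, let

$$t=\max\{2,\lceil3(m(\eta)-1)\rceil\}\le3m(\eta).$$

Then $\rho^{2t}\le(d/K)^3$, while (2) gives $e^{4\epsilon}\le(K/(Cd))^2$. Hence $G\le\lceil6d/C^2\rceil\le d\le K$, and the exact scheme has memory at most $7m(\eta)d$.

*Lower bound.* Consider a scheme for the problem of Theorem 5 with

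$$M=\lfloor e^{d/4}\rfloor\qquad\text{and}\qquad r=\Big\lfloor\frac{\log(1/\eta)}{6\log(40/\rho)}\Big\rfloor.\tag{11}$$

This choice gives $\Gamma\ge\eta^{1/6}/5$. When $\epsilon>1$, it also gives $r\ge\log(1/\eta)/50\ge1$. Since $\eta\ge K^{-1/2}$ and $e^\epsilon\le\sqrt K$, it holds that $J\le2\sqrt K\log K\le K$. From $d\ge C\log K$, it then follows that

$$(J+1)M\le N,\qquad\log(MK)\le\frac d3\le\frac1{3\lambda_0},\qquad\log\frac MJ\ge\frac d5.$$

It may be assumed that $B\le m(\eta)d$. Since $\log(1/\rho)\ge e^{-\epsilon}\ge\sqrt{d/K}$, this gives $B/K\le\eta^2+\eta\log(1/\eta)$. For small $\eta$, it follows that

$$\Delta\le2\eta+4\sqrt{\eta^2+\eta\log(1/\eta)}\le\eta^{1/3}/100.$$

Thus $\Delta\le\sqrt\Delta\le\Gamma/2$, and Theorem 5 applies.

If $\epsilon\le1$, part (a) gives $B\ge(r+1)d/5-\log K\ge(r+1)d/6$. In this case $\log(40/\rho)\le10\log(1/\rho)$, so

$$r+1\ge\max\{1,(m(\eta)-1)/60\}\ge m(\eta)/61.\tag{12}$$

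If $\epsilon>1$, part (b) gives $B\ge10^{-7}e^\epsilon rd$ for large $d$. In this case $m(\eta)\le1+e^\epsilon\log(1/\eta)\le51e^\epsilon r$.

In both cases, $B\ge m(\eta)d/C$. ∎

### D. Proof of Theorem 2

*Upper bound.* Let $t=\max\{2,\lceil s\rceil\}$. Then $t>s$, that is, $1-2\alpha t<\beta$. In Theorem 4,

$$G\le1+K^{1-2\alpha t+o(1)}=o(\log N).$$

Storing the models directly gives $B^\star(0)\le(t+o(1))\log N$.

*Lower bound.* It may be assumed that $B=O(\log N)$. Moreover, $\log(NK)=o(1/\lambda_0)$ because $\beta<1-\alpha$.

If $s>1$, apply Theorem 5(a) with $r=\lfloor s\rfloor<s$ and $M=\lfloor N/(r+1)\rfloor$. Here $\Delta\le K^{-\alpha s+o(1)}$ and $\Gamma=K^{-\alpha r+o(1)}$, so $\Delta\le\Gamma/2$ for large $K$. It follows that

$$B\ge(r+1)\log M-O(\log K)=(\lceil s\rceil-o(1))\log N.$$

If $s\le1$, use the problem of Step 1 with $J=1$ and $M=\lfloor N/2\rfloor$, but fix every $X^k$ to be the indicator vector of the models $(1,u)$. Datasets $1$ and $R+1$ are then deterministic. The computation of weights in Step 1 gives

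$$\min\{P_1(1,A_1),\ P_{R+1}(0,A_0)\}\ge\frac{e^\epsilon}{1+e^\epsilon}-\frac1K.$$

Running the decoder on both requests from the same state therefore recovers $(A_0,A_1)$ with probability at least $\tanh(\epsilon/2)-2/K=K^{-\alpha+o(1)}$. By (10), $B\ge2\log M-O(\log K)=(2-o(1))\log N$. ∎

### E. Proof of Theorem 3

Since $K\ge\epsilon K\ge d\ge C\log K$, choosing $C$ large again makes $K$ large and $\eta$ small.

*Upper bound.* Replacing one dataset changes the density of $P$ by a factor of at most $e^{2\epsilon}$. Hence $t$ directly stored draws are $2t\epsilon$-private. If $\eta=\delta$, the first part of Theorem 4 suffices.

Otherwise, use the exact construction with a single group, and flip its stored bit with probability $1/(1+e^\epsilon)$. The state is then $(2t+1)\epsilon$-private. The flip multiplies $\gamma_K$ by $\tanh(\epsilon/2)\ge\rho/2$. The encoder can compensate in the means of the $v_k$ provided that

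$$e^{2\epsilon}\rho^t\le\frac{\rho}{2\sqrt{3K}}.$$

For large $K$, this holds with $t=1+\lceil\log K/\log(1/\rho)\rceil\le2m(\eta)$.

*Lower bound.* Step 2 is unavailable because the memory is unlimited. It is replaced by a fixed choice of patterns.

Use the problem of Step 1 with $M=K^2$ and with $r$ as in (11), so that $\Gamma\ge\eta^{1/6}/5$, $J\le\log K$, and $(J+1)M\le N$. Let only

$$h=1+\lceil3\epsilon^{-1}\log K\rceil\le4\epsilon^{-1}\log K\le K/2$$

datasets encode $A$. Fill the unused positions with the all-zero pattern and label $0$, which has zero loss. Then (4) and (5) remain valid.

Consider the functions $F(a,\cdot)\phi(a,\cdot)$ and $\phi(a,\cdot)\phi(a',\cdot)$, over all $a$ and $a'$. There are $e^{O(\log^2K)}$ of them, and they take values in $[-1,1]$. By Hoeffding's inequality and a union bound, there are patterns $x^1,\dots,x^R$ on which the average of each function is within $K^{-1/4}$ of its expectation. Fix these patterns.

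Let $k$ be uniform on $\{1,\dots,R\}$ and independent of $(A,V)$. Let $g_u(V,k)$ be the probability that request $k$ returns $(0,u)$. From Definition 1, (5), (8), and $|\phi|=1$,

$$\mathbb E[g_{A_0}(V,k)\phi(A,x^k)]\ge\Gamma-K^{-1/4}-\delta-K^{-1}\ge\Gamma/2.$$

The Cauchy–Schwarz argument of Step 4 now applies with the random index $k$ in place of $X$. Since (7) holds up to an error of $K^{-1/4}$, it gives, for $\mathcal I=\{0,\dots,r\}$,

$$\Pr(A_{\mathcal I}=A'_{\mathcal I})\ge\Gamma^2/4-K^{-1/4}\ge\eta^{1/3}/100-\eta^{1/2}\ge1/K.\tag{13}$$

The last step is a group privacy argument, as in [20]. Changing $A$ changes only $h$ datasets. Hence, for every $a$, the law of $V$ given $A=a$ is at most $e^{h\xi}$ times its law given one fixed value of $A$. A guess generated from the latter law is independent of $A$ and is correct with probability $M^{-r-1}$. Therefore,

$$\Pr(A_{\mathcal I}=A'_{\mathcal I})\le e^{h\xi}K^{-2(r+1)}.$$

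Together with (13), this yields $h\xi\ge(2r+1)\log K$. By (12), $\xi\ge(r+1)\epsilon/4\ge m(\eta)\epsilon/244$. ∎

## V. Conclusions and Final Remarks

The exact unlearning method of [4] remains feasible when the Gibbs measure is replaced by a state of bounded size, even for continuous model sets. Under (2), the smallest such state is worth $\Theta(m(\sqrt{d/K}))$ models. This number is determined exactly in the regime of Theorem 2, and a similar factor governs the privacy of the state.

The results concern one deletion request, a hard limit on memory, and the worst case over bounded losses. As in [4], exactness refers to the law of the returned model. The state itself depends on the deleted data and must be erased once the request is served. The constants in Theorems 1 and 3 have not been optimized, and the leading constant for fixed $\epsilon$ is not determined here.

Finally, the proof of Theorem 4 uses only the fact that each $w_k$ takes values in $[e^{-\epsilon},1]$. It therefore covers any finite list of such requests, with $K$ in the definition of $G$ replaced by the length of the list. This includes the reweightings of [4] with $|\lambda_1|\ge1/\epsilon$, as well as deletions of arbitrary sets of $n$ data points. In the latter case, the number of stored models grows with $\log\binom{Kn}{n}$, whereas the converse gives growth with $\log K$. Closing this gap for large $n$ is an open problem.
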